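# A Short Proof of the $T^{2/3}$ Lower Bound for Mean-Variance Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vakili and Zhao showed that, when a bandit policy is judged by the mean-variance of its reward process, its worst-case regret over a horizon of length $T$ is $\Omega(T^{2/3})$. We give a short proof of this theorem. In a suitable pair of models, about $T^{2/3}$ plays of a wrong arm cost as much as playing it for the whole horizon. The policy must therefore decide early, and one application of Pinsker's inequality to i.i.d. samples completes the proof. The argument covers every number of arms and every risk tolerance, uses rewards in $\{-1,0,1\}$, and remains valid when all rewards are observed. The same regret inequality also yields their $\Omega(\log T)$ model-specific bound with its original constant.

## I. Introduction

### A. Risk-Neutral MAB

In a multi-armed bandit (MAB) problem, a player repeatedly selects one of $K$ arms with unknown reward distributions and sees the reward of the selected arm. Regret is the shortfall of the player relative to one who knows the distributions. When the goal is expected total reward, two lower bounds are classical. On a fixed model, a consistent policy has regret $\Omega(\log T)$ [2]. On the worst model for a given horizon, every policy has regret $\Omega(\sqrt T)$ [3]. These are called the model-specific and model-independent bounds.

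### B. Risk-Averse MAB

The mean-variance of a distribution with mean $\mu$ and variance $\sigma^2$ is $\xi=\sigma^2-\rho\mu$, where $\rho\ge0$ is the risk tolerance. Sani, Lazaric and Munos [4] applied this measure to the rewards $Y_1,\dots,Y_T$ collected by a policy $\pi$. In cumulative form, the cost to be minimized is

$$
\xi_\pi(T)=\mathbb E\Big[\sum_{t=1}^T(Y_t-\overline Y)^2-\rho\sum_{t=1}^TY_t\Big],\qquad \overline Y=\frac1T\sum_{t=1}^TY_t. \tag{1}
$$

They gave a policy with worst-case regret $O(T^{2/3})$. Vakili and Zhao showed that no policy has a better order [1, Theorem 5]. This is the result that separates the risk-averse problem from the risk-neutral one, and it is our main subject (Theorem 2 below).

The proof in [1] follows the information gathered over the entire horizon and weighs it against the price of exploration. We avoid this analysis. Mixing arms with different means adds variance, so the loss is concave in the number of wrong plays. Beyond a threshold of order $T^{2/3}$, switching to the better arm costs more than it saves. It then suffices to show that the policy cannot identify the better arm before that threshold. Table I compares the two proofs.

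| Step | Proof in [1] | Present proof |
|---|---|---|
| Noise in the regret | Concentration of stopped sample means, and Cauchy–Schwarz | Cauchy–Schwarz |
| Cost of wrong plays | Two regret bounds, a truncation, and a minimization over $\mathbb E[\tau_2]$ | One factorization of a quadratic |
| Information | A test at every round, with the divergence of adaptive histories | One test on i.i.d. samples |

*Table I. Ingredients of the $\Omega(T^{2/3})$ lower bound.*

The complete proof consists of Section V and Lemma 1, which is proved in Appendix A. Section IV is independent of Section V. It recovers the other lower bound of [1] from the same lemma. We do not revisit the upper bounds.

### C. Related Work

The closest work is [1]. Our Lemma 1 is a form of the regret expression in its Lemma 2, derived here by expanding around the optimal mean. The loss $L$ in that lemma is, up to a constant on one term, the pseudo-regret of [4]. The use of arms with nearly equal mean-variance and different means also comes from [4] and [1].

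Comparing two models is Le Cam's method [6]. That a forced early decision leads to the rate $T^{2/3}$ is familiar from explore-then-commit and two-batch policies [5]. The observation added here is that the cost (1) forces such a decision on every policy. Lemma 2 is the change of measure of Lai and Robbins [2], written for a fixed sample size.

Later work has developed Thompson sampling for this problem [7], relaxed the distributional assumptions [8], and treated more general path-dependent criteria [9]. A full-information lower bound appears in [10] for a different cost, the sum of per-round mean-variances. We are not aware of a proof of the $T^{2/3}$ bound that differs from the one in [1].

## II. Problem Formulation and Preliminaries

There are $K\ge2$ arms, and a model is a list $\mathcal F=(f_1,\dots,f_K)$ of distributions with finite variance. The rewards $X_i(t)\sim f_i$ are independent over $i$ and $t$. At time $t$ the policy selects an arm $\pi(t)$ and receives $Y_t=X_{\pi(t)}(t)$. Its choice may depend on $T$, on past observations, and on an independent random seed $U$. The regret is

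$$
R_\pi(T;\mathcal F)=\xi_\pi(T)-\xi_{\pi^*}(T),
$$

where $\xi_{\pi^*}(T)$ is the infimum of (1) over policies that know $\mathcal F$.

### A. Notations

Arm $i$ has mean $\mu_i$, variance $\sigma_i^2$ and mean-variance $\xi_i$, and it is played $\tau_i$ times up to time $T$. Let $*$ be a designated arm of smallest mean-variance, and put

$$
\Delta_i=\xi_i-\xi_*,\qquad \Gamma_i=\mu_i-\mu_*,\qquad \sigma_{\max}=\max_i\sigma_i .
$$

The Kullback–Leibler divergence is written $I(\cdot,\cdot)$.

### B. Standard Inequalities

The main theorem uses the additivity of $I$ over independent coordinates and Pinsker's inequality [6, Ch. 2]: for probability measures $P,Q$ and any event $A$,

$$
|P(A)-Q(A)|\le\sqrt{I(P,Q)/2}. \tag{2}
$$

Section IV uses the weak law of large numbers. To allow ties among optimal arms, it also uses Doob's inequality [11, Ch. 4]: a martingale $W$ with finite fourth moments satisfies $\mathbb E[\max_{s\le m}W(s)^4]\le(4/3)^4\,\mathbb E[W(m)^4]$.

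## III. The Known Model Case

The optimal policy under a known model need not play a single arm [1]. For lower bounds, we need only that it does at least as well as always playing $*$. Define

$$
D=\sum_i\tau_i\Gamma_i,\qquad M=\sum_{t=1}^T\big(Y_t-\mu_{\pi(t)}\big),\qquad L=\sum_i\tau_i(\Delta_i+\Gamma_i^2)-\frac{D^2}{T}.
$$

The loss $L$ depends only on the numbers of plays, and $M$ is the accumulated noise.

**Lemma 1.** *For every model and every policy, $\mathbb E[M^2]\le T\sigma_{\max}^2$ and*

$$
R_\pi(T;\mathcal F)\ \ge\ \mathbb E[L]-\frac2T\,\mathbb E[DM]-\sigma_{\max}^2. \tag{3}
$$

*This remains true if the policy observes the past rewards of all arms.*

*Proof.* See Appendix A.

## IV. Model-Specific Regret

Let $\mathcal U$ be a class of distributions with finite fourth moments, and fix $\mathcal F\in\mathcal U^K$. For $0<\alpha<1$, call a policy *$\alpha$-consistent* if $\mathbb E[T-\tau_*]=O(T^\alpha)$ on each model in $\mathcal U^K$. These requirements are weaker than the sub-Gaussian and consistency conditions of [1].

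*Assumption 1.* For each $i\ne*$ and each real $J>I(f_i,f_*)$, some $g\in\mathcal U$ satisfies $\xi(g)<\xi_*$ and $I(f_i,g)<J$.

This is the property that [1] draws from its regularity assumption at the start of its Appendix E. It is automatic when $\rho>0$ and $\mathcal U$ is closed under mixing with point masses, for example when consistency is required on the whole sub-Gaussian class. Indeed, let $g$ mix $f_*$ with a point mass of small weight $\eta$ at $\mu_*+\rho/2$. Then $I(f_i,g)\le I(f_i,f_*)-\log(1-\eta)$, and

$$
\xi(g)\le\mathbb E_g[(X-\mu_*)^2-\rho X]=\xi_*-\eta(\sigma_*^2+\rho^2/4)<\xi_* .
$$

**Theorem 1** ([1, Theorem 2]). *Under Assumption 1, every $\alpha$-consistent policy satisfies*

$$
\liminf_{T\to\infty}\frac{R_\pi(T;\mathcal F)}{\log T}\ \ge\ (1-\alpha)\,C_{\mathcal F},\qquad C_{\mathcal F}=\sum_{i\ne*}\frac{\Delta_i+\Gamma_i^2}{I(f_i,f_*)},
$$

*where terms with $f_i=f_*$ or $I(f_i,f_*)=\infty$ count as zero.*

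*Proof.* We use two lemmas, proved in Appendices B and C.

**Lemma 2.** *Under the hypotheses of the theorem, if $0<I(f_i,f_*)<\infty$ and $0<c<1-\alpha$, then $\mathbb P[\tau_i\ge c\log T/I(f_i,f_*)]\to1$.*

**Lemma 3.** *There are numbers $b_T$, independent of the policy, such that $b_T^2=o(\log T)$ and $\mathbb E[DM]/T\le b_T\sqrt{\mathbb E[L]}$.*

Since $\Gamma_*=0$, Cauchy–Schwarz gives $D^2\le(T-\tau_*)\sum_i\tau_i\Gamma_i^2$. Hence

$$
L\ \ge\ \frac{\tau_*}{T}\sum_{i\ne*}\tau_i(\Delta_i+\Gamma_i^2)\ \ge\ 0 .
$$

Fix $0<\eta<1$ and $0<c<1-\alpha$. By consistency and Markov's inequality, $\mathbb P[\tau_*\ge(1-\eta)T]\to1$. Together with Lemma 2, this gives $\liminf\mathbb E[L]/\log T\ge(1-\eta)cC_{\mathcal F}$. By Lemmas 1 and 3 and the inequality $2b\sqrt x\le\eta x+b^2/\eta$,

$$
R_\pi(T;\mathcal F)\ge(1-\eta)\mathbb E[L]-b_T^2/\eta-\sigma_{\max}^2 .
$$

Divide by $\log T$, take the lower limit, and let $\eta\to0$ and $c\to1-\alpha$. ∎

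In particular, for each $c<1-\alpha$ we have $R_\pi(T;\mathcal F)\ge cC_{\mathcal F}\log T$ for all $T$ beyond some $T_1$. This implies the finite-time clause of [1, Theorem 2] without the additional Assumption 2 made there.

## V. Model-Independent Regret

The model may now depend on the policy and the horizon, and no consistency is assumed.

**Theorem 2** ([1, Theorem 5]). *Let $K\ge2$, $\rho\ge0$ and $T\ge3$. For every policy $\pi$, even one that observes the past rewards of all arms, there is a model $\mathcal F$ with rewards in $\{-1,0,1\}$ such that*

$$
R_\pi(T;\mathcal F)\ \ge\ \frac{T^{2/3}}{32(1+\rho)^2}-\sqrt T-2 .
$$

*In particular, $\sup_{\mathcal F}R_\pi(T;\mathcal F)\ge cT^{2/3}$ for all $T>T_2$, where $c>0$ and $T_2$ depend only on $\rho$.*

*Proof.* Set

$$
\gamma=\frac1{2(1+\rho)},\qquad n=\Big\lfloor \frac{T^{2/3}}2\Big\rfloor,\qquad \delta=\frac{\gamma^2n}{T}.
$$

Then $\gamma\le\frac12$, $2\le2n\le T$, and $\delta\le\frac n{4T}\le\frac18$.

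*The two models.* For $|\mu|\le q\le1$, put masses $\frac{q-\mu}2,\ 1-q,\ \frac{q+\mu}2$ on $-1,0,1$. This distribution has mean $\mu$ and mean-variance $q-\mu(\mu+\rho)$. Define $\mathcal F_+$ and $\mathcal F_-$ by

$$
(\mu,q)=\big(0,\ \tfrac12\pm\delta\big)\ \text{ for arm }1,\qquad (\mu,q)=\big(\gamma,\ \tfrac12+\gamma(\gamma+\rho)\big)\ \text{ for all other arms}.
$$

The second pair is admissible because $\gamma\le\frac12$ and $\gamma(\gamma+\rho)\le\frac12$. Arm 1 has mean-variance $\frac12\pm\delta$, and the other arms have mean-variance $\frac12$. The number $N$ of plays of suboptimal arms is thus $\tau_1$ under $\mathcal F_+$ and $T-\tau_1$ under $\mathcal F_-$.

*The cost of $n$ wrong plays.* In either model, the optimal arms have $\Delta_i=\Gamma_i=0$. The suboptimal arms have $\Delta_i=\delta$ and a common value $\Gamma_i\in\{-\gamma,\gamma\}$. Therefore

$$
L=N(\delta+\gamma^2)-\frac{\gamma^2N^2}{T}=\gamma^2\Big(n+\frac{(N-n)(T-N)}{T}\Big). \tag{4}
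$$

The first expression shows that $L\ge0$. The second shows that $L\ge\gamma^2n$ whenever $N\ge n$. Since $|D|\le T/2$ and $\sigma_{\max}\le1$, we also have $\frac2T\mathbb E[DM]\le\mathbb E|M|\le\sqrt T$. Lemma 1 now gives

$$
R_\pi(T;\mathcal F_\pm)\ \ge\ \gamma^2n\,\mathbb P_\pm[N\ge n]-\sqrt T-1. \tag{5}
$$

*The first $2n$ rounds.* Let $A$ be the event that arm 1 is played at least $n$ times in rounds $1,\dots,2n$. Then $N\ge n$ holds on $A$ under $\mathcal F_+$, and on $A^c$ under $\mathcal F_-$.

The event $A$ is determined by the independent variables $U$ and $X_i(t)$, for $i\le K$ and $t\le2n$. Among these, only the $2n$ rewards of arm 1 have different laws in the two models. The divergence between the two joint laws is therefore

$$
2n\cdot2\delta\log\frac{1+2\delta}{1-2\delta}\ \le\ 2n\cdot\frac{8\delta^2}{1-2\delta}\ \le\ 32n\delta^2\ \le\ \frac{2n^3}{T^2}\ \le\ \frac14 .
$$

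By (2),

$$
\mathbb P_+[N\ge n]+\mathbb P_-[N\ge n]\ \ge\ \mathbb P_+[A]+\mathbb P_-[A^c]\ \ge\ 1-\sqrt{1/8}\ >\ \tfrac12 .
$$

So $\mathbb P[N\ge n]\ge\frac14$ in one of the two models. Substituting this and $n\ge T^{2/3}/2-1$ in (5) proves the theorem. ∎

## VI. Conclusion and Discussion

Both lower bounds of [1] follow from inequality (3). For the model-independent bound, identity (4) reduces the problem to a single test on the first $2n$ rounds. Since the test may use the rewards of all arms, the exponent $2/3$ is caused by the cost of changing arms late and persists without bandit feedback.

The choice of support is inessential. Replacing each reward $x$ by $(x+1)/2$ gives a problem whose regret at tolerance $\rho$ is one quarter of the original regret at tolerance $2\rho$. For every $\rho$, the $\Omega(T^{2/3})$ bound thus holds for rewards in $[0,1]$, the class on which the upper bound of [4] is stated.

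Working with the event $\{N\ge n\}$ also removes a delicate step. Appendix I of [1] argues that $\mathbb E[\tau_1\tau_2]/T$ is at least a constant multiple of $\mathbb E[\tau_2]$ unless $\mathbb E[\tau_2]$ is linear in $T$. These two cases are not exhaustive. A policy that plays only arm 2 with probability $T^{-1/2}$, and only arm 1 otherwise, has $\tau_1\tau_2=0$ and $\mathbb E[\tau_2]=\sqrt T$. Identity (4) holds on every sample path, so no such comparison of moments is needed.

## Appendix A: Proof of Lemma 1

Since $\sum_t(Y_t-\mu_*)=D+M$,

$$
\sum_t(Y_t-\overline Y)^2=\sum_t(Y_t-\mu_*)^2-\frac{(D+M)^2}{T}.
$$

Condition on $U$ and on the rewards of all arms before time $t$. This determines $\pi(t)=i$, and $Y_t$ then has law $f_i$. The conditional mean of $(Y_t-\mu_*)^2-\rho Y_t$ is therefore $\xi_*+\Delta_i+\Gamma_i^2$. Summing over $t$ gives

$$
\xi_\pi(T)=T\xi_*+\mathbb E[L]-\frac2T\mathbb E[DM]-\frac1T\mathbb E[M^2].
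$$

The policy that always plays $*$ has $L=D=0$, so $\xi_{\pi^*}(T)\le T\xi_*$. The same conditioning shows that the summands of $M$ are martingale differences with variance at most $\sigma_{\max}^2$. Hence $\mathbb E[M^2]\le T\sigma_{\max}^2$, and (3) follows. ∎

## Appendix B: Proof of Lemma 2

Here and in Appendix C, let the $s$-th play of arm $j$ return $X_{j,s}$, where the variables $X_{j,s}\sim f_j$ are independent and drawn in advance. This leaves the law of the history unchanged [12, Sec. 4.6].

Write $I_i=I(f_i,f_*)$, and choose $J>I_i$ with $cJ/I_i<1-\alpha$. Take $g$ from Assumption 1, and let $\mathbb Q$ be the law obtained by replacing $f_i$ with $g$. Put

$$
m=\Big\lfloor \frac{c\log T}{I_i}\Big\rfloor,\qquad B=\{\tau_i\le m\},\qquad \Lambda=\sum_{s=1}^m\log\frac{df_i}{dg}(X_{i,s}).
$$

The event $B$ says that the policy never requests $X_{i,m+1}$. It is thus determined by $U$, the rewards of the other arms, and $X_{i,1},\dots,X_{i,m}$. The likelihood ratio of these variables is $e^\Lambda$, so

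$$
\mathbb P[B]\le\mathbb P[\Lambda>mJ]+e^{mJ}\,\mathbb Q[B].
$$

The first term tends to zero by the weak law of large numbers, because $I(f_i,g)<J$. Under $\mathbb Q$, arm $i$ is the only optimal arm. Consistency and Markov's inequality give

$$
\mathbb Q[B]\le\frac{\mathbb E_{\mathbb Q}[T-\tau_i]}{T-m}=O(T^{\alpha-1}).
$$

Since $e^{mJ}\le T^{cJ/I_i}$, the second term also tends to zero. ∎

## Appendix C: Proof of Lemma 3

Expanding the square shows that

$$
L=\sum_i\tau_i\Delta_i+\sum_i\tau_i(\Gamma_i-D/T)^2. \tag{6}
$$

If the optimal arm is unique, let $C=\max_{i\ne*}\Gamma_i^2/\Delta_i$. Then $D^2/T\le\sum_i\tau_i\Gamma_i^2\le CL$, and Cauchy–Schwarz gives the lemma with $b_T=\sigma_{\max}\sqrt C$.

The following argument also covers ties. Put

$$
W_i(s)=\sum_{r=1}^s(X_{i,r}-\mu_i),\qquad Z_i=\max_{1\le s\le T}\frac{|W_i(s)|}{\sqrt s}.
$$

Then $M=\sum_iW_i(\tau_i)$ and $|W_i(\tau_i)|\le\sqrt{\tau_i}\,Z_i$. Each $W_i(\tau_i)=\sum_t\mathbb I[\pi(t)=i](Y_t-\mu_i)$ has mean zero. By Cauchy–Schwarz and (6),

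$$
\frac{\mathbb E[DM]}{T}=\mathbb E\Big[\sum_i\Big(\frac DT-\Gamma_i\Big)W_i(\tau_i)\Big]\le b_T\sqrt{\mathbb E[L]},\qquad b_T^2=\sum_i\mathbb E[Z_i^2].
$$

Let $\kappa_i$ be the fourth central moment of $f_i$. Then $\mathbb E[W_i(s)^4]=s\kappa_i+3s(s-1)\sigma_i^4\le3\kappa_is^2$. Applying Doob's inequality for each block $2^k\le s<2^{k+1}$ gives

$$
\mathbb E[Z_i^4]\le\sum_{0\le k\le\log_2T}4^{-k}\Big(\frac43\Big)^4\,3\kappa_i\,4^{k+1}=O(\log T).
$$

Hence $b_T^2=O(\sqrt{\log T})=o(\log T)$. ∎
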